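# The Optimal Loss of Shallow Physics Informed Networks for Laplace's Equation on the Half-Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the physics informed loss for Laplace's equation can be made by a shallow $\mathrm{ReLU}^k$ network with $m$ neurons and arbitrary weights, when Dirichlet data are given on a flat part of the boundary. We find the answer up to constant factors, in every dimension and for every $k\ge2$. For $\mathrm{ReLU}^2$ in the plane, the optimal loss has order $m^{-2}$ if the boundary value is a single neuron. Its worst case over the Barron unit ball has order $\beta^{1/7}m^{-12/7}$, where $1\le\beta\le m^{3/2}$ is the weight of the boundary term. Earlier results give only the upper bound $m^{-3/2}$, up to logarithms. The exponents come from a sharp law for the width needed to extend $n$ boundary neurons harmonically.

**Keywords:** Laplace's equation, Shallow Neural Networks, Barron spaces, Physics Informed Neural Networks, Exponential sums

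## 1. Introduction

A Physics Informed Neural Network (PINN) [10] uses one set of neurons both to fit boundary values and to satisfy a differential equation. Vaishampayan [14] studied whether these tasks are compatible for Laplace's equation on the half-plane with boundary value $\mathrm{ReLU}^2(x)$. He showed that his explicit solution is not a Barron function. Nevertheless, a network of width 500, trained on a rectangle with data on the bottom side only, solved the problem accurately.

This leads us to ask: *"If $n$ neurons fit the boundary values, how well can $m$ neurons also solve the equation, and what is the smallest loss that results?"*

We show that the worst-case error in $H^r$ has order
$$n^{-1/2}(n/m)^{k+1-r}$$
whenever $m$ lies between $n^{d/(d-1)}$ and a fixed power of $n$ (Theorem 3). This order is attained by giving each boundary neuron its own $m/n$ interior neurons. Sharing neurons, using very large weights, or choosing another of the infinitely many solutions cannot improve it. The optimal loss follows by balancing this error against the boundary error (Theorem 4).

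## 2. Barron Spaces and Networks of Finite Width

Throughout, $d\ge2$, $k\ge1$ and $0\le r\le k$ are integers, and
$$\sigma=\mathrm{ReLU}^k,\qquad \kappa=k-r,\qquad I=(-1,1)^{d-1},\qquad Q=I\times(0,1).$$
We write $z=(x,y)\in Q$ and $x=(x_1,x')$. For $d=2$, all variables in $\mathbb R^{d-2}$ are omitted. Constants depend only on $d$ and $k$ unless stated otherwise.

Let $\Sigma_m$ be the set of sums of at most $m$ neurons $a\,\sigma(w\cdot z+b)$, with no bound on the parameters. Polynomials of degree at most $k$ belong to $\Sigma_C$, since they are spanned by $k$-th powers of affine functions. Such a polynomial $P(x)$ has the harmonic extension $P^\sharp=\sum_l(-1)^ly^{2l}\Delta^lP/(2l)!$ of the same degree.

As in [14], the Barron norm $\|g\|_{\mathcal B_k(I)}$ is the infimum of $\mathbb E[|a|(|w|+|b|)^k]$ over all representations $g(x)=\mathbb E[a\,\sigma(w\cdot x+b)]$ on $I$. A neuron whose hyperplane misses $I$ is a polynomial there. Hence $\|g\|_{\mathcal B_k(I)}\le1$ implies
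$$g(x)=P(x)+\int_Z\sigma(\omega\cdot x-b)\,d\mu(\omega,b),\qquad Z=S^{d-2}\times[-\sqrt d,\sqrt d],\tag{1}$$
with $\deg P\le k$ and $\|\mu\|\le2$. Let $\mathcal G_n$ be the set of functions (1) with $\mu=\frac1n\sum_{l=1}^na_l\delta_{(\omega_l,b_l)}$ and $|a_l|\le1$.

The closest earlier work is that of Vaishampayan and Wojtowytsch [15]. They approximate the harmonic extension of $\sigma$ by Barron functions of logarithmically growing norm. Wojtowytsch [16] treats ReLU data on half-spaces and rectangles, and notes that he gives no lower bounds on approximability. Barron functions can in turn be approximated in $H^r$ at the rate $m^{-1/2-(2\kappa+1)/(2d)}$ [11, 13]. Combining this with [15] gives a loss of at most $m^{-1-(2k-3)/d}$, up to logarithms.

The lower bounds of [13] use the entropy of the whole Barron ball and assume bounded coefficients, so they do not apply here. Large coefficients can matter: Oskolkov [9] showed that general ridge functions with colliding directions approximate planar harmonic functions much better than those with equally spaced directions.

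Our upper bounds use stratified sampling, an idea of Bourgain and Lindenstrauss [2] and Makovoz [8]. The rate in Lemma 2 is that of [13]. We include the proof because we need each coefficient to be small.

**Lemma 1.** *Let $\mu$ be a finite positive measure on a compact set $S\subset\mathbb R^d$ of diameter at most $\varepsilon\lesssim1$. There is a random positive measure $\tilde\mu$ on $S$ with at most $C$ atoms, with $\mathbb E\tilde\mu=\mu$, and with the same moments as $\mu$ up to degree $k$. Suppose that $\ell_\tau(z)$ is affine in $z$ and in $\tau$, with bounded coefficients, and that $|\nabla_z\ell_\tau|\ge1$ for $\tau\in S$. Then on any fixed bounded box,*
$$\Big\|\int\sigma(\ell_\tau)\,d(\mu-\tilde\mu)(\tau)\Big\|_{H^r}\lesssim\|\mu\|\,\varepsilon^{\kappa+1/2}.\tag{2}$$

*Proof.* The positive measures on $S$ with the given moments form a compact metrizable convex set. Let $C$ be the number of moments. An extreme point has at most $C$ points in its support, since otherwise it could be perturbed on $C+1$ disjoint sets of positive mass. Choquet's theorem now gives $\tilde\mu$.

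Where $\ell_\tau(z)$ has the same sign for all $\tau\in S$, the integrand is a polynomial of degree at most $k$ in $\tau$, and the integral vanishes. The other points lie in a slab of thickness $O(\varepsilon)$. There the $z$-derivatives of $\sigma(\ell_\tau)$ of order at most $r$ are $O(\varepsilon^\kappa)$. □

For a signed measure, we apply the lemma to the positive and negative parts.

**Lemma 2.** *If $\|g\|_{\mathcal B_k(I)}\le1$ and $n$ is large, there is $\tilde g\in C\mathcal G_n$ with $\|g-\tilde g\|_{L^2(I)}^2\lesssim n^{-(d+2k)/(d-1)}$.*

*Proof.* Split $\mu$ in (1) into at most $n/C$ pieces, each of one sign, of mass $O(1/n)$, and with support of diameter $O(n^{-1/(d-1)})$. Apply Lemma 1 independently to each piece. The errors have mean zero, so the expected squared error is $\lesssim n\cdot n^{-2}\cdot n^{-(2k+1)/(d-1)}$. □

## 3. Laplace's Equation with Network Boundary Values

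Let $\mathcal H(g)$ be the set of harmonic functions on $Q$ which extend continuously to $I\times\{0\}$ with values $g$. Nothing is prescribed on the other faces.

On the closed upper half-plane, put $\Phi(\zeta)=\zeta^k(1+\frac i\pi\log\zeta)$ with $0\le\arg\zeta\le\pi$. For real $t$,
$$\Phi(t)=\sigma(t)+\tfrac i\pi\Psi(t),\qquad\Psi(t)=t^k\log|t|.$$
The function $u_k(x,y)=\operatorname{Re}\Phi(x+iy)$ is the solution found in [14, 15]. Although it is not Barron, it can be approximated at the rate of one-dimensional splines.

**Theorem 1.** *Let $D=(-2\sqrt d,2\sqrt d)\times(0,1)$. For every integer $M\ge2$ there is a random network $V\in\Sigma_{CM}$ in two variables with $V(x,0)=\sigma(x)$ and*
$$\mathbb E\|V-u_k\|_{H^r(D)}^2\lesssim M^{-2\kappa-2},\qquad\|\mathbb EV-u_k\|_{H^k(D)}\lesssim M^{-k-d}.$$

*Proof.* Let
$$R(t)=\frac1{\pi(1+t^2)}\prod_{l=1}^k\frac{l^2+1}{l^2-t^2}.$$
This function has residue $1/(2\pi i)$ at $i$, has real residues $r_l$ at $l=\pm1,\dots,\pm k$, and decays like $|t|^{-2k-2}$. Integrating $R$ around the upper half-plane gives $\mathrm{p.v.}\int R=1+\pi i\sum r_l$. Thus $\mathrm{p.v.}\int R=1$ and $\sum r_l=0$. Doing the same with $R(t)\Phi(x+ty)$ and taking real parts gives
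$$u_k(x,y)=\mathrm{p.v.}\int_{\mathbb R}R(t)\,\sigma(x+ty)\,dt+\sum_lr_l\Psi(x+ly).\tag{3}$$
Moreover, $\Psi^{(k+1)}=k!\,\mathrm{p.v.}\frac1t$. With $b_0=2\sqrt d+k$, we therefore have
$$\Psi(t)=P_0(t)+\mathrm{p.v.}\int_{-b_0}^{b_0}\sigma(t-b)\frac{db}b\qquad(|t|<b_0),\tag{4}$$
where $\deg P_0\le k$.

Both integrals split into finitely many pieces of the form $\int_0^{1/2}\sigma(\ell_\tau)f(\tau)\,d\tau$, with $\ell_\tau$ as in Lemma 1 and $|f(\tau)|\lesssim1/\tau$. In (4), substitute $b=\pm2b_0\tau$. In (3), substitute $t=l\pm\tau$ for $|l|\le k$. On the two tails, substitute $t=\pm(2k+1)/(4\tau)$ and use $\sigma(x+ty)=|t|^k\sigma(x/|t|\pm y)$.

Put $\tau_j=\frac12(j/M)^{2k+2d}$, and discard the range $\tau<\tau_1$ in every piece. The poles occur in pairs with opposite signs, and $\|\sigma(\ell_\tau)-\sigma(\ell_{-\tau})\|_{H^k}\lesssim\tau^{1/2}$. The discarded part therefore has $H^k$ norm $O(\tau_1^{1/2})=O(M^{-k-d})$.

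The interval $[\tau_j,\tau_{j+1}]$ has length $O(j^2/M^3)$, and its mass under $|f|\,d\tau$ is $O(1/j)$. Apply Lemma 1 independently on these intervals. By (2), the variance in $H^r$ is
$$\lesssim\sum_{j<M}j^{-2}(j^2/M^3)^{2\kappa+1}\lesssim M^{-2\kappa-2}.$$

We use the same approximation of $\Psi$ in all terms of (3). These terms then cancel at $y=0$, because $\sum r_l=0$. At $y=0$ the quadratures for the first term of (3) are exact, and give $(1+O(\tau_1))\sigma(x)$. One more neuron, with coefficient $O(\tau_1)$, corrects the boundary value. □

Our next aim is to show that applying this construction to each boundary neuron separately is optimal. We will expand a network in Fourier modes in $x$ and Laguerre functions in $y$. A decaying harmonic function occupies only the Laguerre index zero. The coefficients of a network, in contrast, form a short exponential sum, which cannot concentrate on one index.

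### 3.1. Exponential Sums

The next lemma is a variant of known Nikolskii-type inequalities for exponential sums [1, 3, 4].

**Lemma 3.** *Let $F(p,j)=\sum_{l=1}^mc_le^{i(p\cdot b_l+j\theta_l)}$, where $p,b_l\in\mathbb R^{d-1}$, $\theta_l\in\mathbb R$ and $j\in\mathbb N_0$. For all $p_0$ and all $K,T>0$,*
$$|F(p_0,0)|^2\le\frac m{KT^{d-1}}\sum_{j\ge0}e^{-j/K}\int_{|p-p_0|_\infty\le T}|F(p,j)|^2\,dp.\tag{5}$$
*If $f(j)=\sum_{l=1}^mc_le^{ij\theta_l}$ and $J\in\mathbb N$, then*
$$|f(0)|^2\le2\sum_{j\ge0}e^{-j/(2mJ)}|f(J+j)|^2.\tag{6}$$

*Proof.* Give the span of the $m$ exponentials the norm
$$\|G\|^2=\sum_je^{-j/K}\int_{[0,T]^{d-1}}|G(p,j)|^2\,dp,$$
and let $G_1,\dots,G_{m'}$ be an orthonormal basis. The shift $SG(p,j)=G(p,j+1)$ preserves the span, and its eigenvalues have modulus one. By Schur's inequality, $\sum_l\|SG_l\|^2\ge m'$. Hence
$$\int_{[0,T]^{d-1}}\sum_l|G_l(p,0)|^2\,dp=\sum_l\big(\|G_l\|^2-e^{-1/K}\|SG_l\|^2\big)\le\frac mK.$$
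So there is a point $p_1$ in the cube such that $|G(p_1,0)|^2\le mK^{-1}T^{1-d}\|G\|^2$ for every $G$ in the span. Taking $G=F(\cdot+p_0-p_1,\cdot)$ proves (5).

For (6), put $s_l=\sum_je^{-j/K}|f(l+j)|^2$. The same argument without $p$ gives $|f(l)|^2\le(m/K)s_l$, and so $(1-m/K)s_l\le s_{l+1}$. With $K=2mJ$ we obtain $|f(0)|^2\le s_0\le2s_J$. □

### 3.2. Large Weights

We have no initial bound on the weights of the network or on the solution it approximates. The following two lemmas provide substitutes. The first uses the familiar comparison with splines on lines, as in [12].

**Lemma 4.** *If $h$ is harmonic in $Q$ and $v\in\Sigma_m$, then*
$$|\partial_1^{k+1}h(z)|\lesssim m^{\kappa+1}\|v-h\|_{H^r(Q)}\operatorname{dist}(z,\partial Q)^{-a},\qquad a=\kappa+1+d/2.$$

*Proof.* Put $H=\partial_1^{k+1}h$. By exhausting $Q$ with smaller boxes, we may assume that $H$ is bounded. Let $z_0$ maximize $\operatorname{dist}(z,\partial Q)^a|H(z)|$, and let $t=\operatorname{dist}(z_0,\partial Q)$. Then $|H|\le2^a|H(z_0)|$ on $B_{t/2}(z_0)$. The gradient estimate gives $|H|\ge|H(z_0)|/2$ on a cube of side $ct$ around $z_0$.

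Each segment crossing this cube in the $x_1$ direction splits into at most $m+1$ intervals on which $\partial_1^rv$ is a polynomial of degree at most $\kappa$. On such an interval, of length $\ell$, we have
$$\int|\partial_1^r(v-h)|^2\,dx_1\gtrsim|H(z_0)|^2\ell^{2\kappa+3}.$$
This follows by testing against the $(\kappa+1)$-st derivative of a nonnegative bump function. Summing by convexity and integrating over the segments gives $\|v-h\|_{H^r}^2\gtrsim|H(z_0)|^2t^{2a}m^{-2\kappa-2}$. □

Write $\delta_\Pi$ for surface measure on a hyperplane $\Pi$, and put
$$[\psi]_s=\max_{|\gamma|\le s}\sup_z\,(1+|z|)^{s+d}|\partial^\gamma\psi(z)|.$$

**Lemma 5.** *There is an integer $s=s(d,k)\ge k+1$ with the following property. Let $\rho=\sum c_\Pi\delta_\Pi$ have at most $m$ terms, let $S\subset[-1,1]^d$ be compact, and let $0<\varepsilon<1$. Suppose that $|\langle\rho,\psi\rangle|\le\|\psi\|_{H^{k+1}}$ for all smooth $\psi$ supported within distance $2\varepsilon$ of $S$. Then, by changing only the coefficients of hyperplanes which miss $S$, we can obtain $\tilde\rho$ with*
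$$|\langle\tilde\rho,\psi\rangle|\lesssim(m/\varepsilon)^C[\psi]_s\qquad\text{for all }\psi\in C^s(\mathbb R^d)\text{ with }[\psi]_s<\infty.$$

*Proof.* We identify functions of the hyperplane $\{\theta\cdot z=t\}$ with even functions $G(\theta,t)$ on $S^{d-1}\times\mathbb R$. We use Helgason's range and support theorems [7, Chapter I, §2] in the following form. Suppose that $G$ is smooth and even, and vanishes for $|t|>t_0$. Suppose also that, for every $j\ge0$, $\int Gt^jdt$ is a homogeneous polynomial of degree $j$ in $\theta$. Then $G$ is the Radon transform $\mathcal R\psi$ of a smooth $\psi$ supported in $|z|\le t_0$.

First assume the bound on $\rho$ for test functions in $B_2(0)$. We claim that, for large $s$,
$$\Big|\sum c_\Pi G(\Pi)\Big|\lesssim m^C\|G\|_{C^s}\quad\text{if $G$ is even and supported in }|t|\le1/2.\tag{7}$$
Let $a=k+d+1$. For an $L^2$-normalized spherical harmonic $\mathcal Y$ of degree $l$ and a Chebyshev polynomial $T_q$ with $q\equiv l\pmod2$, put
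$$G_q(\theta,t)=(1-t^2)_+^{a-1/2}\,T_q(t)\,\mathcal Y(\theta),\qquad f(q)=\sum c_\Pi G_q(\Pi).$$

Suppose that $q\ge l+2a$. The moments of $G_q$ of order $j<l$ vanish by Chebyshev orthogonality. Those with $j-l$ odd vanish by parity. The others are multiples of $|\theta|^{j-l}\mathcal Y(\theta)$. Thus the moment conditions hold, and they persist after convolution in $t$ with an even mollifier.

The mollified function is therefore $\mathcal R\psi$ for some $\psi\in C_c^\infty(B_2(0))$. By the Fourier slice theorem, $\|\psi\|_{H^{k+1}}$ is controlled by the $L^2$ norms of the $t$-derivatives of $G_q$ of order at most $k+d$. These are $O(q^C)$. Removing the mollifier gives $|f(q)|\lesssim q^C$ for $q\ge l+2a$.

Since $T_q(\cos\phi)=\cos q\phi$, the sequence $j\mapsto f(q+2j)$ is an exponential sum with at most $2m$ terms. Applying (6) with $J=l+2a$ gives
$$|f(q)|\lesssim\big(m(1+q+l)\big)^C\qquad\text{for all }q\ge0\text{ with }q\equiv l\ (\mathrm{mod}\ 2).$$
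Now expand $G(\theta,t)(1-t^2)^{1/2-a}$ in the products $T_q\mathcal Y$. Only $q\equiv l$ occurs, and for even $s$ the coefficients are $O(\|G\|_{C^s}(1+q+l)^{-s})$. This proves (7).

In general, cover $S$ by $O(\varepsilon^{-d})$ balls of radius $\varepsilon/4$ with centers $z_j\in S$. Let $\chi_j(\theta,t)$ be a fixed even cutoff evaluated at $(t-\theta\cdot z_j)/\varepsilon$. We take the cutoff equal to one on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Multiply each $c_\Pi$ by the value at $\Pi$ of
$$1-\prod_j(1-\chi_j)=\sum_j\chi_j\prod_{l<j}(1-\chi_l).$$
This value is one if $\Pi$ meets $S$. Apply (7), rescaled to $B_{2\varepsilon}(z_j)$, to the $j$-th summand multiplied by $\mathcal R\psi$. The rescaling, the derivatives of the cutoffs and the sum over $j$ each cost a fixed power of $1/\varepsilon$. Finally, $\|\mathcal R\psi\|_{C^s}\lesssim[\psi]_s$ for bounded $t$. □

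### 3.3. Laguerre Test Functions

Let $\mathcal L_j(t)$ be $e^{-t}$ times the $j$-th Laguerre polynomial evaluated at $2t$. The functions $\sqrt2\,\mathcal L_j$ are orthonormal on $(0,\infty)$, and
$$\sum_j\mathcal L_j(t)\tau^j=\frac1{1-\tau}\exp\Big(-t\,\frac{1+\tau}{1-\tau}\Big).$$
Apply Cauchy's formula on $|\tau|=1/2$, and on $|\tau|=1-\theta$, where $|\arg\frac{1+\tau}{1-\tau}|\le\frac\pi2-\theta$. For $0<\theta\le1/2$ this gives
$$|\mathcal L_j^{(l)}(t)|\le2\cdot3^l2^je^{-t/3}\quad(t\ge0),\qquad|\mathcal L_j^{(l)}(t)|\le(2/\theta)^{l+1}e^{2\theta j}\quad(|\arg t|\le\theta).\tag{8}$$
With $s$ from Lemma 5, set $\Lambda_j=\sum_{l=0}^{s+1}(-1)^l\binom{s+1}l\mathcal L_{j+l}$ on $[0,\infty)$, and extend it by zero. Then
$$\int_0^\infty e^{-\zeta t}\Lambda_j(t)\,dt=\frac{2^{s+1}}{(\zeta+1)^{s+2}}\Big(\frac{\zeta-1}{\zeta+1}\Big)^j\qquad(\operatorname{Re}\zeta\ge0).\tag{9}$$
In particular, $\Lambda_j$ vanishes to order $s+1$ at zero, so $\Lambda_j\in C^s(\mathbb R)$.

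Fix an even Gevrey cutoff $0\le E\le1$, supported in $[-\frac14,\frac14]$, with $E(0)=1$ and $|E^{(l)}|\le C^{l+1}(l!)^2$. Let $W_0$ be the Fourier transform of a smooth even probability density supported in $[-\frac18,\frac18]$. Then
$$|W_0^{(l)}|\le8^{-l},\qquad\int W_0(t)\frac{\sin t}t\,dt=\pi.$$
For a large real number $N$, put $W(t)=W_0(t)E(t/N)$. For $\vartheta\in\mathbb R^{d-2}$, put $Y(\vartheta)=\prod_lE(\vartheta_l)$.

We write $\xi=(\xi_1,\xi')\in\mathbb R^{d-1}$ and $\vartheta=\xi'/\xi_1$. For $p=(\alpha,\nu)\in[N/2,\infty)\times\mathbb R^{d-2}$, define
$$\varphi_{p,j}(x,y)=\int e^{i\xi\cdot x}\,W(\xi_1-\alpha)\,Y(\vartheta)\,e^{i\nu\cdot\vartheta}\,|\xi|\,\Lambda_j\big(|\xi|(y-\tfrac1N)\big)\,d\xi.$$
The integrand is supported where $\alpha/2\le\xi_1\le|\xi|\lesssim\alpha$. We call $(p,j)$ *admissible* if $j+|\nu|_\infty\le4\alpha/B$, where $B=B(d,k)\ge2$ is a large constant.

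**Lemma 6.** *The following hold for a suitable $B$ and all large $N$.*

*(i) If $\Pi$ is not parallel to the $x_1$ axis, then $\langle\delta_\Pi,\varphi_{p,j}\rangle=c\,e^{i(p\cdot b+j\theta)}$, where $c\in\mathbb C$, $b\in\mathbb R^{d-1}$ and $\theta\in\mathbb R$ do not depend on $(p,j)$.*

*(ii) If $(p,j)$ is admissible, $|\gamma|\le s$ and $|z|_\infty\ge1/2$, then*
$$(1+|z|)^{s+d}|\partial^\gamma\varphi_{p,j}(z)|\lesssim\alpha^Ce^{-cN^{1/3}}.$$

*Proof.* (i) Write $\Pi$ as $x_1+\vartheta_0\cdot x'=b_1+t(y-1/N)$. Integration in $x'$ sets $\vartheta=\vartheta_0$, by Fourier inversion. Integration in $y$ then gives (9) at $\zeta=-it/\sqrt{1+|\vartheta_0|^2}$. This number does not depend on $\xi_1$, and $|\frac{\zeta-1}{\zeta+1}|=1$. The remaining integral in $\xi_1$ is a constant multiple of $e^{i\alpha b_1}$.

(ii) If $y\ge1/2$, the first bound in (8) supplies the factor $2^je^{-\alpha y/12}\le e^{-c\alpha y}$. A fixed number of integrations by parts in $\xi$ gives the decay in $x$, at the cost of a fixed power of $\alpha y$.

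Now let $1/N\le y\le1/2$, and choose $q$ with $|x_q|=|x|_\infty\ge1/2$. We integrate by parts $J=\lfloor N^{1/3}\rfloor$ times in $\xi_q$. The amplitude of $\partial^\gamma\varphi_{p,j}$ has three factors, whose derivatives of order $l\le J$ are bounded as follows.

- For $W_0(\xi_1-\alpha)$, the bound is $8^{-l}$.
- For $E((\xi_1-\alpha)/N)Y(\vartheta)$, it is $C^{l+1}(l!)^2N^{-l}\lesssim16^{-l}$. Here we use scaling, and the stability of Gevrey bounds under products and analytic substitutions.
- The remaining factor is holomorphic in $\xi_q$ on the disc of radius $16J$ around its real value, with $|\xi|$ continued as $\sqrt{\xi\cdot\xi}$. On this disc, $|\operatorname{Im}\vartheta|$ and $|\arg\sqrt{\xi\cdot\xi}|$ are at most $CJ/\alpha$. By (8) and admissibility, the factor is $O(\alpha^Ce^{CJ/B})$. Cauchy's estimate bounds its derivatives by $C\alpha^Ce^{CJ/B}16^{-l}$.

Since $\frac18+\frac1{16}+\frac1{16}=\frac14$, Leibniz' rule gives
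$$|\partial^\gamma\varphi_{p,j}(z)|\lesssim\alpha^Ce^{CJ/B}(4|x|_\infty)^{-J}.$$
The constant $C$ does not depend on $B$, so a large $B$ completes the proof. □

### 3.4. Oscillating Boundary Values

Define
$$g_N(x)=N^{-k-1}\int Y(\vartheta)\cos\big(N(x_1+\vartheta\cdot x')\big)\,d\vartheta=N^{-k-1}\cos(Nx_1)\,\hat Y(Nx').$$
For $d=2$ this is $N^{-k-1}\cos Nx$. The derivatives of $N^{-k-1}\cos Nt$ up to order $k+1$ are bounded by one, so Taylor's formula gives $\|g_N\|_{\mathcal B_k(I)}\lesssim1$. Also $\|g_N\|_{L^2(I)}\asymp N^{-k-d/2}$.

**Theorem 2.** *There is $c_0>0$ with the following property. Fix $A\ge d$, let $N\ge N_0(A,d,k)$, and let $N^d\le m\le N^A$. If $g$ is continuous and $\|g-g_N\|_{L^2(I)}\le c_0N^{-k-d/2}$, then all $h\in\mathcal H(g)$ and $v\in\Sigma_m$ satisfy*
$$\|v-h\|_{H^r(Q)}\gtrsim N^{-(d-1)/2}\big(N^{d-1}/m\big)^{\kappa+1}.$$

*Proof.* Put $\eta=\|v-h\|_{H^r(Q)}$. We may assume that $\eta\le1$. In this proof, exponents denoted by $C$ may depend on $A$. We call a function of admissible $(p,j)$ *negligible* if, for every $l$, it is bounded by $C_l\,\alpha^CN^{-l}$, with $C$ independent of $l$.

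*Step 1: An exponential sum.* The distribution $\rho=\partial_1^{k+1}v$ is a combination of at most $m$ measures $\delta_\Pi$, with no $\Pi$ parallel to the $x_1$ axis. Let $S=[-\frac34,\frac34]^{d-1}\times[\frac1N,\frac34]$ and $\varepsilon=1/(4N)$. By Lemma 4 and $\eta\le1$, the hypothesis of Lemma 5 holds for $N^{-C}\rho$. We obtain $\tilde\rho$, equal to $\rho$ near $S$, with $|\langle\tilde\rho,\psi\rangle|\le N^C[\psi]_s$. By Lemma 6(i),
$$F(p,j)=\langle\tilde\rho,\varphi_{p,j}\rangle$$
is an exponential sum with at most $m$ terms.

*Step 2: Removing the non-uniqueness.* Extend $g$ by zero, and let $u$ be its Poisson integral on the half-space. By odd reflection, $H_0=\partial_1^{k+1}(h-u)$ is harmonic in $(-1,1)^d$. Lemma 4 and the Poisson formula give $|H_0|\le N^C|y|^{-C}$ on $[-\frac78,\frac78]^d$.

For every $q>0$, the value of $|H_0|^q$ at the center of a ball is at most $C_q$ times its mean over the ball [5, §9]. Take $q$ so small that $|y|^{-Cq}$ is integrable, and then use interior estimates. We find that $|\partial^\gamma H_0|\le C_\gamma N^C$ on $[-\frac34,\frac34]^d$, with $C$ independent of $\gamma$.

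Let $\chi$ be a smooth cutoff supported in this cube and equal to one near $[-\frac23,\frac23]^d$. The Fourier transform of $\chi H_0$ in $x$ is bounded by $C_lN^C|\xi|^{-l}$ for every $l$. Hence $\langle\chi H_0,\varphi_{p,j}\rangle$ is negligible.

The distribution
$$\tilde\rho-\partial_1^{k+1}u-\partial_1^{k+1}\big(\chi(v-h)\big)-\chi H_0$$
vanishes near $[-\frac23,\frac23]^{d-1}\times[\frac1N,\frac23]$. It is bounded by $N^C[\psi]_s$ on functions $\psi$ supported in $y\ge1/N$. By Lemma 6(ii), its pairing with $\varphi_{p,j}$ is negligible. Therefore
$$F=F_1+F_2+\text{negligible},\qquad F_1=\langle\partial_1^{k+1}u,\varphi_{p,j}\rangle,\quad F_2=\langle\partial_1^{\kappa+1}f,\varphi_{p,j}\rangle,\tag{10}$$
where $f=\partial_1^r(\chi(v-h))$ satisfies $\|f\|_{L^2(y>0)}\lesssim\eta$.

*Step 3: Estimating $F_1$ and $F_2$.* Let $p_0=(N,0)$. For a function $\Theta(\xi)$, put
$$\Theta^*(p)=\int W(\xi_1-\alpha)Y(\vartheta)e^{i\nu\cdot\vartheta}\,\Theta(\xi)\,d\xi.$$
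For each fixed $a\ge0$,
$$\int_{\alpha\ge N/2}|\Theta^*(p)|^2\alpha^{-a}\,dp+N^{-a}|\Theta^*(p_0)|^2\lesssim\int_{\xi_1\ge N/4}|Y(\vartheta)\Theta(\xi)|^2\,\xi_1^{d-2-a}\,d\xi.\tag{11}$$
To see this, write $d\xi=\xi_1^{d-2}d\xi_1d\vartheta$ and recall that $\xi_1\asymp\alpha$. For the first term, use Plancherel's theorem in $\nu$ and Young's inequality in $\alpha$. For the second, use Cauchy–Schwarz.

We use the convention $\hat f(\xi,y)=\int f e^{i\xi\cdot x}dx$. Then $F_2(\cdot,j)=\Theta_j^*$, where
$$\Theta_j=(-i\xi_1)^{\kappa+1}\int\hat f(\xi,y)\,|\xi|\,\Lambda_j\big(|\xi|(y-\tfrac1N)\big)\,dy.$$
Bessel's inequality gives $\sum_j|\Theta_j|^2\lesssim|\xi|^{2\kappa+3}\int|\hat f|^2dy$. By (11),
$$\sum_j\int_{\alpha\ge N/2}\frac{|F_2(p,j)|^2}{\alpha^{2\kappa+d+1}}\,dp+\frac{|F_2(p_0,0)|^2}{N^{2\kappa+d+1}}\lesssim\eta^2.\tag{12}$$

Since $\hat u=e^{-|\xi|y}\hat g$, formula (9) at $\zeta=1$ shows that $F_1(\cdot,j)=0$ for $j\ge1$. It also shows that $F_1(\cdot,0)=\Theta^*$ with $\Theta=\frac12(-i\xi_1)^{k+1}e^{-|\xi|/N}\hat g$. Taking $a=2k+d$ in (11) gives
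$$\int_{N/2\le\alpha\le2N}|F_1(p,0)|^2\,dp+|F_1(p_0,0)|^2\lesssim N^{2k+d}\|g\|_{L^2}^2\lesssim1.\tag{13}$$

To bound $|F_1(p_0,0)|$ from below, first replace $g$ by $\mathbf 1_{\{|x_1|<1\}}g_N$ on $\mathbb R^{d-1}$. At $\xi_1=N+t$ with $|t|\le N/4$, the Fourier transform of this function is
$$N^{-k-1}\Big(\frac{\sin t}t+O(1/N)\Big)(2\pi/N)^{d-2}\,Y(\xi'/N).$$
By dominated convergence, the corresponding value of $|F_1(p_0,0)|$ tends to
$$\frac\pi2(2\pi)^{d-2}\int Y(\vartheta)^2e^{-\sqrt{1+|\vartheta|^2}}\,d\vartheta>0.$$
The replacement changes $g$ by at most $(c_0+o(1))N^{-k-d/2}$ in $L^2$. Apply the first inequality of (13) to this change. For small $c_0$, it follows that the original $g$ satisfies
$$|F_1(p_0,0)|\gtrsim1.\tag{14}$$

*Step 4: Averaging over shears.* Let $K=C_1m/N^{d-1}$, where the constant $C_1\ge1$ is chosen below. Then $K\ge N$. For each $\lambda\in(B,0)+[0,1]^{d-1}$, the function $(p,j)\mapsto F(p+j\lambda,j)$ is again an exponential sum with at most $m$ terms. Apply (5) to it with $T=N/B$, and average over $\lambda$.

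The points $((\alpha,\nu),j)$ at which $F$ is evaluated satisfy
$$\tfrac12(N+Bj)\le\alpha\le2(N+Bj),\qquad j+|\nu|_\infty\le2j+T\le4\alpha/B.$$
In particular, they are admissible. A given point occurs for a set of $\lambda$ of measure at most $\min\{1,(2T/j)^{d-1}\}\lesssim(N/\alpha)^{d-1}$. Including the factor $e^{-j/K}$, its total weight is
$$\lesssim(N/\alpha)^{d-1}e^{-\alpha/(2BK)}\lesssim N^{d-1}K^{2\kappa+2}\,\alpha^{-(2\kappa+d+1)}.$$

Now insert (10), and put $X=N^{d-1}K^{2\kappa+2}\eta^2$. By (13), $F_1$ contributes $O(1)$ to the weighted sum. By (12), $F_2$ contributes $O(X)$. The negligible term contributes $o(1)$, because of the exponential weight and $K\le C_1N^A$. Thus
$$|F(p_0,0)|^2\lesssim(1+X)/C_1.$$
Since $K\ge N$, (12) also gives $|F_2(p_0,0)|^2\lesssim X$. With (14), we conclude that
$$1\lesssim(1+X)/C_1+X+o(1).$$
Choosing $C_1$ large, and then $N$ large, yields $X\gtrsim1$. This is the assertion. □

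### 3.5. The Cost of $n$ Boundary Neurons

**Theorem 3.** *Fix $A\ge2$. For all sufficiently large $n$ and all $n^{d/(d-1)}\le m\le n^A$,*
$$\sup_{g\in\mathcal G_n}\ \inf_{h\in\mathcal H(g)}\ \inf_{v\in\Sigma_m}\|v-h\|_{H^r(Q)}\asymp n^{-1/2}\Big(\frac nm\Big)^{k+1-r}.$$
*The upper bound is achieved by networks with $v(\cdot,0)=g$ exactly.*

*Proof.* Let $g\in\mathcal G_n$ and $M=\lfloor m/(Cn)\rfloor$, so that $n\lesssim M^{d-1}$. Take independent copies $V_l$ of the network in Theorem 1, and set
$$h=P^\sharp+\frac1n\sum_la_lu_k(\omega_l\cdot x-b_l,y),\qquad v=P^\sharp+\frac1n\sum_la_lV_l(\omega_l\cdot x-b_l,y).$$
Then $h\in\mathcal H(g)$, $v\in\Sigma_m$ and $v(\cdot,0)=g$. Splitting the error into variance and bias gives
$$\mathbb E\|v-h\|_{H^r(Q)}^2\lesssim n^{-1}M^{-2\kappa-2}+M^{-2k-2d}\lesssim n^{-1}M^{-2\kappa-2}.$$

For the lower bound, let $N=c_1n^{1/(d-1)}$. Lemma 2 gives $g\in C\mathcal G_n$ with $\|g-g_N\|_{L^2(I)}\lesssim c_1^{k+d/2}N^{-k-d/2}$. If $c_1$ is small and $n$ is large, Theorem 2 applies to $g$, since $N^d\le m\le N^{dA}$. Dividing $g$ by $C$ completes the proof. □

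## 4. Physics Informed Neural Networks

Let $k\ge2$. Replacing the sample averages in the loss of [14] by integrals gives, up to a constant factor,
$$L_\beta(v;g)=\int_Q|\Delta v|^2\,dz+\beta\int_I|v(x,0)-g(x)|^2\,dx.$$
For $d=2$, the box $Q$ is the training domain used there.

**Theorem 4.** *Let $d,k\ge2$, and let $m$ be sufficiently large.*

*(a) Uniformly for $1\le\beta\le m^{3/d}$,*
$$\sup_{\|g\|_{\mathcal B_k(I)}\le1}\ \inf_{v\in\Sigma_m}L_\beta(v;g)\asymp\beta^{1-\theta}\,m^{-(2k-2)\theta},\qquad\theta=\frac{d+2k}{(2k-2)d+3}.$$

*(b) For $g(x)=\sigma(x_1)$, uniformly for $\beta\ge1$,*
$$\inf_{v\in\Sigma_m}L_\beta(v;g)\asymp m^{-(2k-2)}.$$

*Proof.* Given $v\in\Sigma_m$, solve $\Delta w=\Delta v$ with $w\in H_0^1(Q)$. Since $Q$ is convex, $\|w\|_{H^2}\lesssim\|\Delta v\|_{L^2}$ [6, Theorem 3.2.1.2]. Since $\Delta v$ is bounded, $w$ is also continuous on $\overline Q$. Thus $h=v-w$ satisfies
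$$h\in\mathcal H\big(v(\cdot,0)\big),\qquad\|v-h\|_{H^2(Q)}\lesssim\|\Delta v\|_{L^2(Q)}.\tag{15}$$
Conversely, $\|\Delta v\|_{L^2}\lesssim\|v-h\|_{H^2}$ for every harmonic $h$. We now use the results of Section 3 with $r=2$.

(a) Define $N$ by $N^{(2k-2)d+3}=\beta m^{2k-2}$. The range of $\beta$ gives $N^d\le m\le N^{d+3/2}$. Moreover,
$$\beta N^{-d-2k}=N^{-(d-1)}\big(N^{d-1}/m\big)^{2k-2}=\beta^{1-\theta}m^{-(2k-2)\theta}.\tag{16}$$

For the upper bound, apply Lemma 2 with $n=\lfloor N^{d-1}\rfloor$, and extend $\tilde g$ by Theorem 3. Up to constants, the boundary term is bounded by the first expression in (16), and the interior term by the second.

For the lower bound, it suffices by homogeneity to consider $g=g_N$. If $\|v(\cdot,0)-g_N\|_{L^2}>c_0N^{-k-d/2}$, the boundary term is at least a constant times (16). Otherwise Theorem 2 applies to the function $h$ in (15), and the interior term is at least a constant times (16).

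(b) The upper bound follows from Theorem 1. For the lower bound, fix $\psi\in C_c^\infty((-\frac12,\frac12)^{d-1})$ with $\int g\,\partial_1^{k+1}\psi=1$. With $h$ from (15), put
$$G(y)=\int h(x,y)\,\partial_1^{k+1}\psi(x)\,dx,\qquad X=m^{k-1}\|\Delta v\|_{L^2}.$$
Harmonicity gives $G^{(2l)}(y)=\pm\int\partial_1^{k+1}h\,\Delta^l\psi\,dx$. By Lemma 4, this is $O(Xy^{-a})$ for $0<y\le1/2$, where $a=k-1+d/2$. By the same lemma and interior estimates, each derivative of $G$ at $y=1/2$ is $O(X)$.

Taylor's formula about $y=1/2$, with a fixed $2l>a$, gives $|G(0)|\lesssim X$. On the other hand, $|G(0)-1|\lesssim\|v(\cdot,0)-g\|_{L^2}$. Hence either $X$ or the boundary error is bounded below by a positive constant. □

## 5. Conclusion

We determined the order of the smallest physics informed loss that a shallow network of given width can attain for Laplace's equation with data on a flat boundary. In the setting of [14], where $d=k=2$, the order is $m^{-2}$. The logarithmic singularity which keeps the solution out of Barron space therefore causes no loss relative to one-dimensional splines.

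For general Barron data and fixed $\beta\ge1$, the worst-case order is $m^{-12/7}$. Our optimal construction resolves the boundary values with only about $m^{2/7}$ knots, and spends about $m^{5/7}$ neurons per knot on the equation.

These results concern the minimum of the integrated loss. We have not studied whether gradient descent reaches it, how the constants depend on the dimension, or the range $\beta>m^{3/d}$.
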